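# Sticky Datalog± with Equality: Selection by Keys, Tractability, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctive query answering (QA) is tractable for weakly-sticky (WS) Datalog± programs. Equality-generating dependencies (egds) are usually admitted into such programs only when they are *separable*, that is, when they have no effect on query answers over consistent data. We determine what can be done without this assumption. First, we introduce a selection function that obtains finite positions from keys, and we use it to define the *equality-sticky* programs, in which equality is subject to the same stickiness condition as any other predicate. This class contains WS, and its egds may merge nulls and trigger further rules throughout an infinite chase. We prove that QA for it is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity, as for WS without egds. Second, we prove a dichotomy. Fix any finite set of constant-free egds and a set of positions that must have finite rank, and consider the WS programs extended with any number of renamed copies of these egds. Either all such programs can be rewritten into equality-sticky ones, or QA is undecidable for one fixed program and query. It is decidable which case holds. For functional dependencies on a relation, the first case holds exactly when the designated positions form a superkey or contain the right-hand side of every non-trivial dependency.

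## 1. Introduction

A Datalog± ontology describes how an incomplete extensional database (EDB) is to be completed. Its *tuple-generating dependencies* (tgds) create tuples, with nulls for unknown values, and its *equality-generating dependencies* (egds) identify values. The process that enforces both, the *chase*, need not terminate, and conjunctive query answering (QA) is undecidable in general.

For tgds, one route to decidability is *stickiness* [6]: a value that takes part in a join must remain in every atom derived from that join. The condition can be waived at positions that receive only finitely many values, which gives the *weakly-sticky* (WS) programs. Bertossi and Milani [3] isolated this mechanism through *selection functions*, which supply the positions known to be finite. They exclude egds from their analysis, after showing that an egd can change query answers [3, ex. 2.3].

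There is a good reason for the exclusion. Functional dependencies (FDs) lead to undecidability already together with inclusion dependencies [9, 15], and so do keys [7]. The standard remedy is *separability* [6, 7]: unless the chase fails, the egds must be irrelevant to the answers. This is how egds are handled with sticky tgds [5, 6] and in the application of WS programs to data quality [4]. A related restriction is used for frontier-one rules [1]. For warded programs there is the weaker requirement of *harmlessness* [2], under which the chase with egds must be a homomorphic image of the chase without them. Another approach is to require that the chase terminates [8, 11].

**Example 1.1.** The following program combines the tgds of [3, ex. 1.1] and the egd of [3, ex. 2.3] with one more rule.

$$
\begin{aligned}
R(x,y)&\to\exists z\,R(y,z), & S(x,y,z)&\to y=z,\\
R(x,y),R(y,z)&\to S(x,y,z), & S(x,x,y)&\to\exists z\,T(x,z).
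\end{aligned}
$$

From $R(a,b)$ the chase obtains $R(b,\zeta)$ and $S(a,b,\zeta)$. The egd turns $\zeta$ into $b$, which enables new joins and yields $S(b,b,b)$ and $T(b,\zeta')$. Without the egd there is no $T$-atom, so the egd is neither separable nor harmless. ■

Axiomatizing equality does not help with such programs. A substitution rule like $\mathit{Eq}(x,y),R(x,z)\to R(y,z)$ drops its join variable, and so is not sticky.

We show that stickiness does accommodate equality, and we find out how far. Our results are as follows.

**(A)** We define a selection function $\mathcal S^{key}$ that takes keys into account, and the class ES of *equality-sticky* programs. Roughly, a joined value that is not known to be finite must stick, and an egd counts as keeping it if the value is among those being equated. ES contains WS and the program of Example 1.1.

**(B)** We give a QA algorithm for ES. QA is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity (Theorem 4.1). To our knowledge, this is the first decidability result for sticky tgds with egds that needs neither separability nor chase termination.

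**(C)** We prove that ES is complete in the following sense. A *constraint type* is a finite set of constant-free egds, together with positions that must have finite rank. Programs may impose it on any number of disjoint copies of its schema. For every type, either all WS programs with these constraints can be rewritten into ES, or QA is undecidable. The alternative is decidable (Theorem 5.1).

**(D)** We make the criterion explicit for FDs (Corollary 1). For example, take ternary relations whose first position has finite rank. Declaring that position a key is tractable. Declaring only that it determines the second position is undecidable.

The algorithm uses partial grounding, as in [13], and adapts the freezing of nulls from [3, 12]. Its main new ingredient is the following fact: whether a null will ever be merged can be decided when it is created, from the atom that creates it and at most one older such atom. The resulting equalities resemble the shallow equations of term rewriting [10], although we use no result about those.

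Section 2 gives the background. Section 3 defines $\mathcal S^{key}$ and ES. Section 4 presents the algorithm, and Section 5 the dichotomy.

## 2. Preliminaries and Background

### 2.1. Programs and Queries

An *instance* is a possibly infinite set of atoms over constants and nulls. An EDB is a finite instance without nulls. The $i$-th *position* of a predicate $R$ is written $R[i]$.

A *tgd* has the form $\varphi\to\exists\bar z\,H$, where the body $\varphi$ is a conjunction of atoms and the head $H$ is a single atom. Constants are allowed. Its *frontier* consists of the body variables that occur in $H$.

An *egd* has the form $\varphi\to t_1=\dots=t_k$, where each $t_i$ is a body variable or a constant. A *key* of $R$ is a possibly empty set of positions of $R$. It stands for the egds $R(\bar x,\bar y),R(\bar x,\bar y')\to y_j=y'_j$, where $\bar x$ occupies the key positions.

A *program* $\mathcal P$ is a finite set of tgds and egds, both called *rules*. A *model* of $\mathcal P\cup D$ is an instance that contains the EDB $D$ and satisfies $\mathcal P$. Different constants are different values.

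*QA* asks whether a Boolean conjunctive query $\mathcal Q$ holds in all models, written $\mathcal P\cup D\models\mathcal Q$. Open queries reduce to this problem by substituting candidate answers. In *data complexity*, $\mathcal P$ and $\mathcal Q$ are fixed.

### 2.2. Weakly-Sticky Programs

We follow [3]. The *dependency graph* of a set of tgds has the positions as nodes. From each body position of a frontier variable $x$, there is an edge to each head position of $x$, and a *special* edge to each position of an $\exists$-variable of that tgd. The *rank* of a position is the supremum of the number of special edges on paths that end in it [11].

The *marking procedure* first marks every body variable that is absent from its head. Then, whenever a marked variable occurs in a body at position $p$, it marks every frontier variable that occurs in a head at $p$.

The tgds are *sticky* if no variable repeated in a body is marked. They are WS if every marked variable repeated in a body occurs there at some position of finite rank. QA for WS is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity, and the lower bounds hold even when all ranks are finite [6].

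## 3. Stickiness in the Presence of Equality

### 3.1. The Selection Function $\mathcal S^{key}$

If the key positions of a relation hold finitely many values, so do its other positions, whatever the tgds put there. We combine this observation with the usual propagation of finiteness.

**Definition 1.** Let $\lambda$ assign to each position a *level* in $\{1,2,\dots\}\cup\{\infty\}$. The level $\lambda(x)$ of a body variable $x$ is the least level of its positions in that body. We call $\lambda$ a *levelling* of $\mathcal P$ if every position $p=R[j]$ of finite level satisfies one of the following conditions.

1. $\mathcal P$ contains a key of $R$ all of whose positions have level below $\lambda(p)$.
2. In every tgd with head predicate $R$, the term at $p$ is a constant, a frontier variable of level at most $\lambda(p)$, or an $\exists$-variable. In the last case, all frontier variables of the tgd have level below $\lambda(p)$. ■

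The constant map $\infty$ is a levelling, and levellings are closed under pointwise minimum. Hence there is a least one, which we denote by $\lambda$ from now on. Let $\mathcal S^{key}(\mathcal P)$ be the set of positions of finite level. A body variable is *finite* if its level is finite.

Given the positions of level at most $i$, those of level at most $i+1$ form the largest set that meets the conditions of Definition 1. It is found by repeatedly deleting offending positions. So $\lambda$ is computable in polynomial time, and finite levels are bounded by the number of positions. The map "rank plus one" is a levelling, so $\mathcal S^{key}(\mathcal P)$ contains all positions of finite rank.

### 3.2. Equality-Sticky Programs

**Definition 2.** Given a set $\Omega$ of positions, a body variable is *stuck* if it is not finite, and it is repeated in the body or occurs there at a position in $\Omega$. A program is *equality-sticky* (ES) if, for some $\Omega$, each rule satisfies one of the following conditions.

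(a) All body variables that occur in its head are finite.

(b) It is a tgd, and each stuck variable occurs in its head at some position in $\Omega$.

(c) It is an egd, and each stuck variable occurs in its head. ■

**Example 3.1.** The program of Example 1.1 is ES, with $\Omega=\{S[2],T[1]\}$. Now consider

$$
\begin{aligned}
\mathit{Boss}(x,y)&\to\exists z\,\mathit{Boss}(y,z),\\
\mathit{Staff}(d,x),\mathit{Boss}(x,y)&\to \mathit{Head}(d,y),\\
\mathit{Head}(d,y),\mathit{Boss}(y,z)&\to \mathit{Exec}(z).
\end{aligned}
$$

These tgds are not WS, because of $y$ in the last rule. If we add the key $\{\mathit{Head}[1]\}$, then $\mathit{Head}[2]$ gets level 2, and the program is ES with $\Omega=\emptyset$. ■

**Proposition 1.** Every WS set of tgds is ES. An ES program $\mathcal P$ remains ES after adding a key contained in $\mathcal S^{key}(\mathcal P)$, or an egd whose non-finite body variables all occur in its head. Membership in ES is decidable in polynomial time.

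*Proof.* For WS tgds, let $\Omega$ consist of the positions at which no marked variable occurs in any body. A stuck variable is unmarked. It therefore occurs in the head, and only at positions in $\Omega$.

Adding egds cannot raise levels. An added key makes all positions of its predicate finite, so its egds satisfy (a). The other added egds satisfy (c).

For membership, start with all positions in $\Omega$. Delete $p$ whenever a rule that fails (a) has a non-finite body variable at $p$ that is not kept as (b) or (c) requires. Every suitable $\Omega$ is contained in the result, and if there is a suitable one, the result is suitable. ■

## 4. Query Answering for Equality-Sticky Programs

The idea is the following. Suppose that an egd merges some nulls. By stickiness, every join needed to reach that egd was on one of these nulls or on a value from a finite position. All other values in the derivation could be replaced freely. The merge is therefore an instance of a general law about how the oldest one or two of the nulls were created. There are polynomially many such laws, and the algorithm learns all that it needs.

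### 4.1. Removing the Finite Variables

Fix an ES program $\mathcal P$, an EDB $D$ and a query $\mathcal Q$. Add the rule $\mathcal Q\to\mathit{Ans}$, where $\mathit{Ans}$ is a new nullary predicate. This rule satisfies (a).

We introduce *names* for the values at finite positions. Let $F_0$ be the set of constants of $\mathcal P$, $D$ and $\mathcal Q$. The set $F_{i+1}$ extends $F_i$ with the following names, for all tuples $\bar c$ over $F_i$ of the appropriate length:

- $f_{\sigma,z}(\bar c)$, for an $\exists$-variable $z$ of a tgd $\sigma$, where $\bar c$ instantiates the frontier;
- $g_{R,X,j}(\bar c)$, for a key $X$ of $R$ and a non-key position $j$, where $\bar c$ instantiates $X$.

Let $F=F_{h+1}$, where $h$ is the largest finite level, or $0$ if there is none. The program $\Gamma$ consists of the facts in $D$ and the following rules.

- Every rule obtained from a rule $\sigma$ of $\mathcal P$ by replacing each finite variable $x$ with a name in $F_{\lambda(x)}$. If $\sigma$ is a tgd whose whole frontier is thereby replaced with $\bar c$, we also replace each $\exists$-variable $z$ with $f_{\sigma,z}(\bar c)$.
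- For every key $X\subseteq\mathcal S^{key}(\mathcal P)$ of $R$, and every $\bar c$ with $c_p\in F_{\lambda(p)}$ for $p\in X$, the rule $R(\bar c,\bar y)\to\bigwedge_j y_j=g_{R,X,j}(\bar c)$.

In a model of $\Gamma$, names are constant symbols that *may denote the same value*.

**Lemma 1.** $\mathcal P\cup D\models\mathcal Q$ if and only if $\Gamma$ entails $\mathit{Ans}$ or an equality between two different members of $F_0$.

*Proof.* Take a model of $\mathcal P\cup D$ in which $\mathcal Q$ and $\mathit{Ans}$ are false. Interpret $f_{\sigma,z}$ as a Skolem function, and $g_{R,X,j}$ as the function given by the key, with arbitrary values where these are undefined. This gives a model of $\Gamma$ in which $\mathit{Ans}$ and all the equalities in question fail.

Conversely, suppose that $\Gamma$ entails none of these atoms. Its models are closed under direct products, so they all fail in one model $M$. Let $M'$ consist of the atoms of $M$ whose value at each position $p$ of finite level has a name in $F_{\lambda(p)}$. Then $D\subseteq M'$. Every match of a rule body of $\mathcal P$ in $M'$ is a match of one of its instantiations in $\Gamma$, so the egds hold in $M'$.

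For a tgd, the instantiation supplies a head atom in $M$. By induction on $\lambda(p)$, its value at each position $p$ of finite level has a name in $F_{\lambda(p)}$. Under condition 2 of Definition 1 this is immediate. Under condition 1 it follows from the induction hypothesis and the rule of $\Gamma$ for the key. So the head atom is in $M'$. Thus $M'$ is a model of $\mathcal P\cup D$ in which $\mathcal Q$ fails. ■

We next put $\Gamma$ in *normal form*. Besides facts, it will contain only the following kinds of rules, where $\bar x$ is a tuple of distinct variables and $\bar d$ is a tuple of names.

- **(N1)** Tgds without $\exists$-variables, in which every body variable that is repeated or at an $\Omega$-position occurs in the head at an $\Omega$-position.
- **(N2)** $B(\bar x)\to\exists z\,B^+(\bar x,z)$, where $B[i]\in\Omega$ implies $B^+[i]\in\Omega$.
- **(N3)** $G(\bar x)\to A$, where $A$ is a ground atom.
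- **(N4)** $\mathit{Fix}_{\bar d}(\bar x)\to\bigwedge_j x_j=d_j$.
- **(N5)** $\mathit{Eq}_k(\bar x)\to x_1=\dots=x_k$.

To obtain this form, first replace the heads that contain equalities with $\mathit{Fix}$- or $\mathit{Eq}$-atoms. Next, split each rule with a ground head through a new $G$-atom that lists all its variables. All positions of these three kinds of predicates are put in $\Omega$.

Finally, split each remaining existential tgd into a rule that collects the frontier in a new atom, one rule (N2) for each $\exists$-variable, and a rule that produces the original head. In the new atoms, the positions of the stuck variables are put in $\Omega$.

By Definition 2 the result is in normal form. It is a conservative extension, and we still call it $\Gamma$. Let $m\ge2$ bound its arities and the number of variables in each rule. This number does not depend on $D$.

### 4.2. The EqQA Algorithm

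A *pattern* is an atom whose entries are names, variables among $v_1,\dots,v_m$, or the symbol $\star$. Each occurrence of $\star$ is read as a separate existentially quantified variable. For atoms or tuples, $s\preceq s'$ means that $s'$ is obtained from $s$ by replacing some entries with $\star$.

The algorithm maintains a set $L$ of *laws*. A law is a pattern without variables, or an implication of one of the forms

$$
B^+(\bar r,v_1)\to v_1=c, \tag{L1}
$$
$$
A^+(\bar q,v_1)\wedge B^+(\bar r,v_2)\to v_1=v_2. \tag{L2}
$$

Here $A^+$ and $B^+$ are head predicates of rules (N2), and $c\in F$. The tuples $\bar q$ and $\bar r$ are over $F\cup\{\star\}$, except that in (L2) the tuple $\bar r$ may also contain $v_1$. We write $\bar r[t]$ for $\bar r$ with $t$ in place of $v_1$.

**Definition 3.** A *hypothesis* is the empty set, or an antecedent of the form in (L1) or (L2). A *run* from a hypothesis $H$ starts with $H$, the facts of $\Gamma$, and the variable-free patterns in $L$. It adds patterns by the following steps.

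1. From a pattern $s$, obtain any $s'$ with $s\preceq s'$.
2. Apply a rule (N1) or (N3). A variable may be assigned $\star$ only if it occurs once in the body.
3. From $B(\bar s)$, obtain $B^+(\bar s,\star)$.
4. (*Freezing.*) From $B(\bar s)$, obtain $B^+(\bar s,v_i)$, where $v_i$ is the first variable not yet used.
5. From $B(\bar s)$, obtain $B^+(\bar s,c)$ if $L$ contains (L1) and $\bar s\preceq\bar r$.
6. From $B(\bar s)$ and $A^+(\bar q,v_i)$, obtain $B^+(\bar s,v_i)$ if $L$ contains (L2) and $\bar s\preceq\bar r[v_i]$.

For $s,t\neq\star$, the run *shows* $s=t$ if it contains $\mathit{Fix}_{\bar d}(\bar u)$ with $u_j=s$ and $d_j=t$ for some $j$, or an $\mathit{Eq}$-pattern in which both $s$ and $t$ occur. ■

**Algorithm EqQA.** Construct $\Gamma$ and set $L=\emptyset$. Repeat the following until nothing changes.

1. Add to $L$ every variable-free pattern of a run from the empty hypothesis.
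2. Add to $L$ every implication (L1) or (L2) whose conclusion is shown by a run from its antecedent.
3. If a run from the empty hypothesis shows $c=c'$ for different names, identify $c$ and $c'$ in $F$ and $\Gamma$, and reset $L$ to $\emptyset$.

Answer *true* if $\mathit{Ans}\in L$ or two different members of $F_0$ have become identified. Otherwise answer *false*.

### 4.3. Correctness of the EqQA Algorithm

**Lemma 2.** Every law added and every identification made is entailed by $\Gamma$.

*Proof.* Assume this for the current $L$. Fix a model of $\Gamma$, and values for the variables of $H$ that make $H$ true. We show that the frozen variables can be given values that make every pattern of the run true.

Step 1 is immediate. In step 2, a variable assigned $\star$ occurs only once, so the witnesses for the body patterns combine into a match. Steps 3 and 4 hold by (N2). In steps 5 and 6, rule (N2) supplies a witness, and the law forces it to be the stated value. By (N4) and (N5), every equality shown by the run is then true. ■

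For completeness, let $\Gamma$, $F$ and $L$ be the final ones. We build an instance $N=\bigcup_n N_n$ by a chase that *never merges values*. The set $N_0$ consists of the facts. Each stage applies one rule (N1), (N2) or (N3), in a fair order. Rule (N2) is applied once to each atom $B(\bar a)$. It adds $B^+(\bar a,w)$, where $w$ is given by the first applicable case below.

(i) If $L$ contains (L1) with $\bar a\preceq\bar r$, then $w=c$.

(ii) If $L$ contains (L2), and an existing null $t$ satisfies $\mathit{birth}(t)\preceq A^+(\bar q,t)$ and $\bar a\preceq\bar r[t]$, then $w=t$.

(iii) Otherwise $w$ is a fresh null, and we put $\mathit{birth}(w)=B^+(\bar a,w)$.

Choices within a case are arbitrary.

Let $T=\{t_1,\dots,t_k\}$ be a set of at most $m$ nulls of $N$, listed in order of creation. For an atom or tuple $\alpha$, let $\alpha^T$ be obtained by replacing each $t_i$ with $v_i$, and every other null with $\star$. An atom is *$T$-safe* if all nulls at its $\Omega$-positions belong to $T$.

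**Lemma 3.** For every $n$ and every such $T$, there is a run from the empty hypothesis with the following properties.

1. It contains $\alpha^T$ for every $T$-safe atom $\alpha\in N_n$.
2. It freezes exactly those $v_i$ for which $t_i$ occurs in $N_n$. If $\mathit{birth}(t_i)=B^+(\bar a,t_i)$, the pattern that introduces $v_i$ is $B^+(\bar a^T,v_i)$ or $B^+(\bar a^\emptyset,v_i)$.

*Proof.* We use induction on $n$, for all $T$ at once. The case $n=0$ is clear.

The hypothesis for $n$ implies that
$$
\alpha^\emptyset\in L\quad\text{for every }\alpha\in N_n. \tag{1}
$$
Indeed, take for $T$ the nulls of $\alpha$, apply step 1 to $\alpha^T$, and recall that $L$ is final.

Now let $\alpha$ be the atom added at stage $n+1$. We extend the run for $n$ and $T$.

Suppose first that $\alpha=B^+(\bar a,t_i)$ is the birth atom of some $t_i\in T$. If $B(\bar a)$ is $T$-safe, we freeze from $B(\bar a^T)$ and obtain $\alpha^T$. Otherwise $\alpha$ is not $T$-safe either, and we freeze from $B(\bar a^\emptyset)$, which is available by (1).

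In all other cases there is nothing to do unless $\alpha$ is $T$-safe. So assume that it is, and consider the rule that produced it.

*Rule (N1).* Each body variable that is repeated or at an $\Omega$-position has its value at an $\Omega$-position of $\alpha$. That value is therefore a name or a member of $T$. Hence the premises are $T$-safe, and no repeated variable is sent to $\star$. Step 2 gives $\alpha^T$.

*Rule (N3).* Apply step 2 to the pattern that (1) provides for the premise.

*Rule (N2),* with $\alpha=B^+(\bar a,w)$. The premise is $T$-safe, so the run contains $B(\bar a^T)$.

- If $w$ is a null outside $T$, use step 3.
- If $w$ is a name, it was chosen in case (i). Then $\bar a^T\preceq\bar r$, and step 5 applies.
- If $w=t_i\in T$, it was chosen in case (ii). Property 2 and step 1 give $A^+(\bar q,v_i)$, because $\bar q$ contains only names and $\star$. Moreover $\bar a^T\preceq\bar r[v_i]$, so step 6 applies. ■

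**Theorem 4.1.** EqQA decides QA for ES programs. The problem is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity.

*Proof.* By Lemmas 1 and 2, the answer *true* is correct. For the answer *false*, we show that $N$, with distinct names denoting distinct values, is a model of $\Gamma$. It satisfies (N1)–(N3) by construction.

Suppose that an atom $\alpha\in N$ violates (N4) or (N5), and let $T$ be its set of nulls. Then $\alpha$ is $T$-safe, and Lemma 3 gives a run that contains $\alpha^T$. One of the following three cases holds.

*The atom has no nulls.* Then the run shows an equality between different names, and the algorithm would not have stopped.

*The atom has a null, and it is a $\mathit{Fix}$-atom or contains a name.* Then the run shows $v_1=c$ for some name $c$. Since $t_1$ is the oldest null of $T$, the pattern that introduces $v_1$ has the form of the antecedent of (L1). Taking it as the hypothesis, in place of the freezing step, gives another run. So this law belongs to $L$. But then case (i) applied when $t_1$ was created, which is a contradiction.

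*The atom is an $\mathit{Eq}$-atom with at least two different nulls.* Then the run shows $v_1=v_2$. Take as the hypothesis the two patterns that introduce $v_1$ and $v_2$. The corresponding law (L2) belongs to $L$. So case (ii), with $t=t_1$, was applicable when $t_2$ was created. This is again a contradiction.

Thus $N\models\Gamma$. If the answer is *false*, the members of $F_0$ are distinct in $N$, and $\mathit{Ans}\notin N$ by (1). Lemma 1 gives $\mathcal P\cup D\not\models\mathcal Q$.

For the running time, let $s=|\Gamma|+|F|+m$. There are $s^{O(m)}$ patterns, hypotheses, laws and rule applications, and at most $|F|$ resets. All steps other than freezing are monotone, so it is enough to consider runs that are closed under them before and after each freezing. Such a run is determined by its hypothesis and at most $m$ freezings. The total time is therefore $s^{O(m^2)}$.

For fixed $\mathcal P$ and $\mathcal Q$, the numbers $m$ and $h$ are constant, and $s$ is polynomial in $|D|$. In general, $m$ and $h$ are polynomial and $s$ is at most doubly exponential. The lower bounds are inherited from WS by Proposition 1. ■

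## 5. A Dichotomy for Egds over Weakly-Sticky Programs

We now ask which egds can be added to *all* WS programs, given only that certain positions have finite rank.

### 5.1. Constraint Types and Leaks

**Definition 4.** A *constraint type* $\tau=(\mathcal R,\Pi,E)$ consists of a finite schema $\mathcal R$, a set $\Pi$ of its positions, and a finite set $E$ of constant-free egds over $\mathcal R$.

A *$\tau$-program* consists of a WS set of tgds and finitely many copies of $E$, over pairwise disjoint renamings of $\mathcal R$. In each copy, the positions in $\Pi$ must have finite rank. The tgds may use further predicates. ■

To analyze $\tau$ we use $\mathcal R$-structures with explicit domains and no constants. Chasing such a structure $I$ with $E$ gives an equivalence relation $\approx_I$ on its elements. The quotient $I/{\approx_I}$ satisfies $E$, and every homomorphism from $I$ to a model of $E$ factors through it. In particular, $I\models E$ if and only if $\approx_I$ is the identity. We write $I[Y]$ for the substructure induced on $Y$, and $I-w$ for the result of deleting the element $w$.

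**Definition 5.** Let $K$ be a finite model of $E$. An *extension* of $K$ is a structure $I\supseteq K$ such that:

- some homomorphism $I\to K$, called a *retraction*, is the identity on $K$; and
- only elements of $K$ occur in $I$ at positions in $\Pi$.

The elements outside $K$ are *new*. A finite extension $I$ is *critical* if $I\not\models E$, but $I-w\models E$ for every new $w$.

A critical extension is a *leak* if its new elements do not all lie in one $\approx_I$-class, and some new element is not equivalent to any element of $K$. The type $\tau$ *leaks* if it has a leak. ■

Because of the retraction, distinct elements of $K$ are never equivalent. A finite extension that violates $E$ can be made critical by deleting new elements. Intuitively, in a leak some value is needed for a merge, yet stays apart from the merged values and from $K$.

**Example 5.1.** For the egd $S(x,y,z)\to y=z$ and $\Pi=\emptyset$, take $K=\{S(c,c,c)\}$ and $I=K\cup\{S(w,y,c)\}$. The chase merges $y$ with $c$ and leaves $w$ alone, so $I$ is a leak. Example 1.1 is ES only because its tgds never store a join value at $S[1]$. ■

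**Lemma 4.** A union of extensions of $K$ that satisfy $E$ and have pairwise disjoint sets of new elements satisfies $E$.

*Proof.* For each member $I$ of the union, retracting all the other members onto $K$ gives a homomorphism to $I$. These homomorphisms go to models of $E$, and together they separate all pairs of elements. ■

The *double of $J$ over $Y$* is the union of two copies of $J$ that share exactly the elements in $Y$. It folds homomorphically onto $J$. So if $J\models E$, chasing the double can only merge the two copies of one and the same element.

**Lemma 5.** Suppose that $\tau$ does not leak. Let $J\models E$ be a finite extension of $K$, and let $Y$ be a set of its elements that includes those of $K$. Then the double of $J$ over $Y$ satisfies $E$.

*Proof.* The double is an extension of $K$. If it violates $E$, delete new elements to obtain a critical extension $I$. Then $\approx_I$ merges the two copies $u,u'$ of some element. Their class is $\{u,u'\}$, which does not meet $K$. Since $I$ is not a leak, $u$ and $u'$ are its only new elements. No atom contains both, so $I$ is the union of $I-u$ and $I-u'$. Lemma 4 gives $I\models E$, a contradiction. ■

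### 5.2. Types without Leaks

**Proposition 2.** Suppose that $\tau=(\mathcal R,\Pi,E)$ does not leak. Let $\mathcal P$ be an ES program with $\Pi\subseteq\mathcal S^{key}(\mathcal P)$. One can compute an ES program whose models, restricted to the original predicates, are exactly the models of $\mathcal P\cup E$.

*Proof.* We add to $\mathcal P$ a new predicate $\mathit{Fin}$, and the rules $R(\bar x)\to\mathit{Fin}(x_j)$ for $R[j]\in\Pi$. We write $\mathit{Fin}(X)$ for $\bigwedge_{x\in X}\mathit{Fin}(x)$.

Let $B$ range over the finitely many structures that violate $E$ and arise from the body of an egd in $E$ by identifying variables. We also read $B$ as a conjunction of atoms. Let $Z$ be the set of its elements at positions in $\Pi$, and let $X$ range over the sets of its elements with $Z\subseteq X$.

For each pair $(B,X)$ we add rules, over fresh auxiliary predicates, that forbid an injective match of $B$ in which exactly the elements of $X$ satisfy $\mathit{Fin}$.

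*Case 1: $x\approx_B x'$ for distinct $x,x'\in X$.* Add the rule $B\wedge\mathit{Fin}(X)\to x=x'$.

If Case 1 does not apply, let $B'$ be a copy of $B$ in which each $v\notin X$ is renamed to $v'$. The structure $K=B'/{\approx_{B'}}$ contains the elements of $X$ as distinct elements. Then $K\cup B$ is an extension of $K$, with retraction $v\mapsto[v']$, and it violates $E$. Choose a critical extension $I=K\cup B[X\cup V]$ inside it, where $V\neq\emptyset$ is its set of new elements. Add the rule
$$
B'\wedge\mathit{Fin}(X)\to W(X).
$$
Since $I$ is not a leak, one of the next two cases applies.

*Case 2: $V=\{u_1,\dots,u_k\}$ lies in one $\approx_I$-class, and $k\geq2$.* Add the rule
$$
W(X)\wedge B[X\cup V]\to u_1=\dots=u_k.
$$

*Case 3: every $v\in V$ is $\approx_I$-equivalent to an element of $K$.* By the retraction, that element is $[v']$. Hence
$$
E\models\; B'\wedge B[X\cup V]\to v=v'\qquad(v\in V). \tag{2}
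$$
Add the rule $W(X)\wedge B[X\cup V]\to U(X,V)$, and declare the positions of $X$ a key of $U$. Now fix one $v\in V$.

- If $v\approx_B x$ for some $x\in X$, add $U(X,V)\to v=x$.
- Otherwise, add $U(X,V)\to U'(Z,v)$ and $U'(Z,v)\to\mathit{Fin}(v)$, and declare the positions of $Z$ a key of $U'$.

To justify the last key, let $B''$ be a copy of $B$ that shares only $Z$ with it. We claim that
$$
E\models\; B\wedge B''\to v=v''. \tag{3}
$$
Put $K''=B''/{\approx}$ and $J=(B\cup B'')/{\approx}$. Since $B\cup B''$ retracts onto $B''$, the structure $J$ is an extension of $K''$. If $[v]\in K''$, the retraction gives $[v]=[v'']$, which is (3).

Suppose instead that $[v]\notin K''$. We also have $[v]\neq[x]$ for all $x\in X$, because $B\cup B''$ folds onto $B$ and $v\not\approx_B x$. So $B\cup B'$ maps to the double of $J$ over $K''\cup[X]$, with $v$ and $v'$ going to different elements. That double satisfies $E$ by Lemma 5, which contradicts (2). This proves (3).

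*Every model of $E$ expands to a model of the added rules.* Give the auxiliary predicates their least interpretation. The added egds then follow from $E$. The key of $U$ holds by (2), because two $U$-tuples with the same $X$ both agree with one fixed match of $B'$. The key of $U'$ holds by (2) and (3).

*The added rules imply $E$.* A violation of $E$ gives an injective match of some $B$. Let $X$ consist of its elements that satisfy $\mathit{Fin}$, so that $Z\subseteq X$. Case 1 contradicts injectivity. In the other cases $W(X)$ holds, since $B'$ maps onto $B$. The rules then either equate distinct elements of $B$, or derive $\mathit{Fin}(v)$ for some $v\notin X$. Both are impossible.

*The resulting program is ES.* Keep the old levels, and let $\ell\ge1$ bound those of the positions in $\Pi$. Assign levels to the new positions as follows.

| Positions | Level |
|---|---|
| those of $Z$ in $W$, $U$ and $U'$ | $\ell$ |
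| the last position of $U'$; $\mathit{Fin}[1]$; those of $X\setminus Z$ in $W$ and $U$ | $\ell+1$ |
| those of $V$ in $U$ | $\ell+2$ |

This is a levelling. Condition 1 of Definition 1 holds for the non-key positions of $U$ and $U'$, and condition 2 holds for the other new positions. Add all positions of the predicates $U$ to $\Omega$. The rules with head $U$ satisfy (b), the egds of Case 2 satisfy (c), and all other added rules satisfy (a). ■

### 5.3. Types with Leaks

**Proposition 3.** If $\tau$ leaks, there are a $\tau$-program $\mathcal P$ and a query $\mathcal Q$ such that it is undecidable, given $D$, whether $\mathcal P\cup D\models\mathcal Q$.

*Proof.* We allow conjunctions in heads as an abbreviation. Without $\exists$-variables, such a rule stands for one tgd per head atom. Otherwise it stands for one tgd that produces an auxiliary atom with all head variables, followed by projections.

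The elements of the structure $K$ below are used as constants. They will be the only terms at $\Pi$-positions of heads, so these positions have rank 0.

**Case 1.** *For some finite extension $J\models E$ of some $K$, and some new element $w$, the double of $J$ over $K\cup\{w\}$ violates $E$.*

Then the chase of the double merges the two copies of some new $u\neq w$. Let $J(x,y)$ be the conjunction of the atoms of $J$, with $x$ for $w$, with $y$ for $u$, and with the other new elements existentially quantified. In every model of $E$, this formula defines a partial function from $x$ to $y$. We can therefore encode a word problem, in the spirit of [9, 15].

By the Novikov–Boone theorem [16], some finitely presented group $\mathbb G$ has an undecidable word problem. Take its generators closed under inverses, and include the words $ss^{-1}$ among its relators. Use two copies of $\mathcal R$ for each generator $s$, indicated by superscripts. For all generators $s$ and relators $s_1\cdots s_k$, take the rules

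$$
\begin{aligned}
\mathit{Dom}(x)&\to\exists y\,G_s(x,y),\qquad\qquad G_s(x,y)\to\mathit{Dom}(y),\\
\mathit{Dom}(x_0)&\to\exists x_1\dots x_{k-1}\;G_{s_1}(x_0,x_1)\wedge\dots\wedge G_{s_k}(x_{k-1},x_0),\\
G_s(x,y)&\to\exists p\;J^{s,1}(x,p)\wedge J^{s,2}(p,y),\\
\mathit{At}(i,x),\mathit{Next}_s(i,j)&\to\exists y\;G_s(x,y)\wedge\mathit{At}(j,y).
\end{aligned}
$$

The only join variable, $i$, occurs in an extensional predicate, so the tgds are WS. A word $r_1\cdots r_n$ is represented by the facts $\mathit{Dom}(a)$, $\mathit{At}(0,a)$, $\mathit{End}(n)$, and $\mathit{Next}_{r_i}(i-1,i)$ for $1\le i\le n$. Let $\mathcal Q=\exists i\,(\mathit{At}(i,a)\wedge\mathit{End}(i))$.

In every model, the relations $G_s$ are functions on $\mathit{Dom}$ that satisfy the relators. So $\mathcal Q$ is entailed if the word equals $1$.

If the word differs from $1$, take the Cayley graph of $\mathbb G$ with $a=1$. Let $\mathit{At}$ follow the prefixes of the word, and use fresh witnesses for the rules with $J$. In each copy of $\mathcal R$ we obtain copies of $J$ with disjoint sets of new elements, so $E$ holds by Lemma 4. This is a model in which $\mathcal Q$ fails.

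**Case 2.** *All such doubles satisfy $E$.*

Let $I$ be a leak over $K$, with set of new elements $V$, and put $J=I/{\approx_I}$. Then $J$ is an extension of $K$ that satisfies $E$. We choose distinct elements $y\approx_I z$, and an element $w$, in one of two ways.

- **(α)** If some $y\in V$ is equivalent to some $z\in K$, take these, and take $w\in V$ equivalent to no element of $K$.
- **(β)** Otherwise, take distinct equivalent $y,z\in V$, and take $w\in V$ outside their class.

Either way, $[w]$ is new in $J$ and differs from $[y]$. A union of any number of copies of $J$ that share exactly $K\cup\{[w]\}$ will be called a *star*. Stars satisfy $E$, because any two elements of a star are separated by folding it onto a double.

*Switches.* A *switch* $\bar s$ is a tuple indexed by $V\setminus\{w\}$. We write $y(\bar s)$ and $z(\bar s)$ for its entries at $y$ and $z$. In case (α), $z(\bar s)$ is the constant $z$. The switch is *on* if $y(\bar s)=z(\bar s)$.

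Let $\mathit{base}(\bar s)$ be the conjunction of the atoms of $I-w$, instantiated with $\bar s$. Let $\mathit{close}(\bar s,t)$ be the conjunction of the remaining atoms of $I$, with $t$ for $w$. Under $E$, these two formulas together force $\bar s$ to be on. *Every atom of $\mathit{close}(\bar s,t)$ contains $t$*, so a sticky rule may join on $t$ before producing them. We use three copies of $\mathcal R$, indicated by superscripts $0,1,2$.

*The program.* Fix a deterministic two-counter machine for which halting from the configuration $(q_0,n,0)$ is undecidable [14]. Its instructions have the form $\iota=(q,i,o,q')$, with $i\in\{1,2\}$ and $o\in\{\mathit{Inc},\mathit{Dec},\mathit{Zero}\}$. Such an instruction moves from state $q$ to state $q'$ and changes counter $i$ from $u$ to $u'$, provided that $o(u,u')$ holds. The three relations consist of the pairs $(u,u+1)$, the pairs $(u+1,u)$, and the pair $(0,0)$. At most one instruction applies to each configuration, and none leaves the halting state $q_f$.

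The EDB consists of $\mathit{Start}(n,0)$, $\mathit{Zero}(0,0)$, $\mathit{Top}(n)$, and $\mathit{Inc}(j,j+1)$ for $j<n$. The remaining numbers are generated by
$$
\mathit{Top}(x)\to\exists x'\,\mathit{Inc}(x,x')\wedge\mathit{Top}(x'),\qquad \mathit{Inc}(x,x')\to\mathit{Dec}(x',x).
$$

An atom $\mathit{Call}_q(x_1,x_2,\bar s)$ asks that $\bar s$ be turned on if the machine halts from $(q,x_1,x_2)$. We take the rules

$$
\begin{aligned}
\mathit{Start}(x_1,x_2)&\to\exists\bar s\;\mathit{Root}(\bar s)\wedge\mathit{Call}_{q_0}(x_1,x_2,\bar s),\\
\mathit{Call}_q(x_1,x_2,\bar s)&\to\mathit{base}^0(\bar s),\\
\mathit{Call}_{q_f}(x_1,x_2,\bar s)&\to\exists t\;\mathit{close}^0(\bar s,t).
\end{aligned}
$$

To make a move, we *guess* a pair $(u,u')$ without joining it to the counter, and check the guess separately. For each instruction $\iota=(q,i,o,q')$, let $\Sigma$ be the atom $\mathit{Step}_\iota(x_1,x_2,u,u',\bar s,\bar s',\bar a,\bar b)$. Here $\bar s,\bar s',\bar a,\bar b$ are switches of distinct variables, except that $z(\bar a)$ and $z(\bar b)$ are the same term. In case (β), that variable is listed only once in $\Sigma$. Let $\bar x'$ be $(x_1,x_2)$ with $u'$ in place of $x_i$. We take the rules

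$$
\begin{aligned}
\mathit{Call}_q(x_1,x_2,\bar s),\,o(u,u')&\to\exists\bar s'\bar a\bar b\;\Sigma,\\
\Sigma&\to\mathit{Call}_{q'}(\bar x',\bar s')\wedge\mathit{base}^1(\bar a)\wedge\mathit{base}^2(\bar b),
\end{aligned}
$$
$$
\Sigma,\ x_i=u\ \to\ \mathit{close}^1(\bar a,u), \tag{4}
$$
$$
\Sigma,\ y(\bar s')=z(\bar s')\ \to\ \mathit{close}^2(\bar b,y(\bar s')), \tag{5}
$$
$$
\Sigma,\ y(\bar a)=y(\bar b)\ \to\ \mathit{close}^0(\bar s,y(\bar a)). \tag{6}
$$

Equalities in bodies are expressed by substitution. In case (α) we modify the last two rules: in (6) both variables are replaced with the constant $z$, and in both (5) and (6) the second argument of $\mathit{close}$ is a new $\exists$-variable. The query $\mathcal Q$ asks for a $\mathit{Root}$-atom whose switch is on.

Repeated body variables occur only in (4)–(6). Each of them occurs in all head atoms of its rule, and the predicates of these atoms occur in no tgd body. So the tgds are sticky.

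*If the machine halts, then $\mathcal Q$ is entailed.* In any model, choose an infinite $\mathit{Inc}$-path that extends $0,\dots,n$, and use it to represent the numbers. We show that the switch of a call is on whenever the machine halts from its configuration, by induction on the length of the computation.

This is clear in state $q_f$. Otherwise, there is a step with $u=x_i$ that calls the next configuration. Rule (4) turns $\bar a$ on. The induction hypothesis and rule (5) turn $\bar b$ on. Then $y(\bar a)=z(\bar a)=z(\bar b)=y(\bar b)$, and rule (6) turns $\bar s$ on.

*If the machine does not halt, then $\mathcal Q$ fails in some model.* Generate the numbers, the tree of calls and steps, and all $\mathit{base}$-atoms, always with fresh values. Declare the following switches *closed*:

- the switch of a call, if the machine halts from its configuration;
- the switch $\bar a$ of a step, if $x_i=u$;
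- the switch $\bar b$ of a step, if its switch $\bar s'$ is closed.

A step is *successful* if its $\bar a$ and $\bar b$ are both closed. A call in a state other than $q_f$ has a closed switch exactly when it has a successful step. By determinism, that step is unique.

Each closed switch thus has one *closing value* $t$, prescribed by the rule for $q_f$ or by (4)–(6). We take it fresh when it is existential. Add the corresponding $\mathit{close}$-atoms. A *gadget* is a switch together with its closing value, if it has one. Inside every closed gadget, identify values as $\approx_I$ prescribes, and take the resulting quotient of the whole instance.

Outside $K$, gadgets overlap only in closing values and in the shared entries $z(\bar a)=z(\bar b)$. None of these is equivalent to an element of $K$. Since also $[w]\neq[y]=[z]$, the classes outside $K$ that meet several gadgets are of three kinds only:

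1. a number, together with the $w$-classes of the gadgets $\bar a$ that it closes;
2. in case (β), the $y$-class of a closed $\bar s'$, together with the $w$-class of the gadget $\bar b$ of the same step;
3. in case (β), the $z$-classes of $\bar a$ and $\bar b$ in one step, together with the $w$-class of $\bar s$ if the step is successful.

It follows that numbers and constants remain distinct, and that no gadget undergoes any further identification. Each gadget therefore becomes a copy of $J$ if it is closed, and is a copy of $I-w$ otherwise. Moreover, two gadgets in the same copy of $\mathcal R$ share a new element only in a class of the first kind, and then they belong to a star. By Lemma 4, each copy of $\mathcal R$ satisfies $E$.

A switch is on exactly when it is closed, and $y(\bar a)=y(\bar b)$ holds exactly in the successful steps. So rules (4)–(6) hold. The other tgds have neither repeated variables nor constants in their bodies, so they remain true in the quotient. Finally, the root switch is not closed, and $\mathcal Q$ fails. ■

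### 5.4. The Dichotomy

**Theorem 5.1.** For every constraint type $\tau$, exactly one of the following holds.

(a) $\tau$ does not leak. Every $\tau$-program can be effectively rewritten into an ES program with the same answers on the original predicates, and QA is in PTIME in data complexity.

(b) $\tau$ leaks. QA is undecidable for some fixed $\tau$-program and fixed query.

Given $\tau$, it is decidable which case holds.

*Proof.* For (a), start with the tgds, which are ES by Proposition 1. Apply Proposition 2 to each copy of $E$ in turn, and then use Theorem 4.1. Part (b) is Proposition 3.

To decide the alternative, attempt the construction of Proposition 2. It uses the absence of leaks only to establish finitely many facts: that each chosen critical extension is not a leak, and the implications (3). Each of these can be checked by a finite chase with $E$. If a check fails, then $\tau$ leaks. If all checks succeed, the rewriting is correct, so QA is decidable for all $\tau$-programs. By Proposition 3, $\tau$ then does not leak. ■

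**Corollary 1.** Let $E$ be a set of non-trivial FDs $X\to p$ on a predicate $R$, and let $\Pi$ be a set of positions of $R$. The type $(\{R\},\Pi,E)$ is tractable if $\Pi$ is a superkey, or if every right-hand side belongs to $\Pi$. Otherwise it is undecidable.

*Proof.* Suppose that $\Pi$ is a superkey. Each atom of an extension agrees on $\Pi$ with its image under the retraction, so the chase merges the two. In a critical extension every new element occurs in an atom, and is therefore merged into $K$. So there is no leak.

If all right-hand sides belong to $\Pi$, a violation in an extension would merge two elements of $K$. So there is no critical extension at all.

Now suppose that neither condition holds. Write $Y^+$ for the closure of a set $Y$ of positions under $E$. Two tuples satisfy $E$ exactly when the set of positions on which they agree is closed. Let $K=\{R(c,\dots,c)\}$.

If $\Pi^+\neq\Pi$, add to $K$ the tuple with $c$ on $\Pi$, with $y$ on $\Pi^+\setminus\Pi$, and with $w$ elsewhere. The chase merges $y$ with $c$ and nothing else, so this is a leak.

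If $\Pi^+=\Pi$, take an FD $X\to p$ with $p\notin\Pi$. Then $\Pi\cup X$ is not closed. By adding the positions of $X$ one at a time, we find a closed set $Y\supseteq\Pi$ and a position $j$ such that $Y\cup\{j\}$ is not closed. Extend $K$ with the tuple that has $c$ on $Y$, has $w$ at $j$, and has distinct new elements elsewhere. This extension satisfies $E$, but its double over $\{c,w\}$ does not. By Lemma 5, the type leaks. ■

**Example 5.2.** By Proposition 1, the egds $\mathit{Same}(x,y)\to x=y$ and $R(x,y),R(y,x)\to x=y$ can be added to any WS program, with no finite positions at all. The egd $S(x,y,z)\to y=z$ is tractable for $\Pi=\{S[1]\}$. For $\Pi=\emptyset$ it is undecidable, by Example 5.1. ■

## 6. Conclusions and Future Research

Equality can be treated as an ordinary predicate in the stickiness condition, and keys can be used to select finite positions. Neither raises the complexity of QA. Among constraint types that are to be combined with arbitrary WS tgds, nothing more is possible: a type can either be rewritten into ES, or it makes QA undecidable.

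The following questions remain open.

1. Our undecidability proofs use several copies of a constraint type. A classification for a single copy may have further decidable cases.
2. The non-conflicting condition of [6] admits keys on infinite positions by restricting the tgds, and it is incomparable with ours. It would be useful to know how far the two can be combined.
3. We have not used the selection function $\mathcal S^\exists$ behind the jointly-weakly-sticky programs of [3]. It relies on nulls from different $\exists$-variables being different, which egds can invalidate. A version that is sound under equality would enlarge ES.
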